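# Input-Dependent Uncertainty Costs Only a Polylogarithmic Factor in Learning-based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control keeps an unknown system safe by enclosing its future trajectory in a tube. When the model uncertainty depends on the state and the control, tractable methods charge every point of the current set with the largest uncertainty found anywhere in it. This overestimate feeds back on itself, and it has been unclear how much is lost over a long horizon. In this paper, we determine the order of this loss in every fixed dimension. With $p$ states and horizon $T$, the resulting tube extends no further than the width of the exact reachable set of a model whose confidence intervals are $O((\log T)^{p-1})$ times larger. No stability or conditioning assumption is needed. No tube that is symmetric about the nominal trajectory has a better guarantee, and no convex set representation of bounded complexity saves more than one logarithm. As a consequence, one convex program certifies every safe return that affine state feedback can achieve, up to a polylogarithmic factor in the uncertainty and a polynomially small tightening of the constraints.

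## I. Introduction

An agent that explores a safety-critical system should take an action only if it can show that it is able to recover afterwards. Koller, Berkenkamp, Turchetta, Boedecker and Krause [1] build a model predictive control (MPC) scheme on this principle. They propagate the confidence intervals of a learned model along a return trajectory and require the resulting tube to end in a safe set. Any slack in the tube therefore shrinks the region that can be explored. In their pendulum experiments, a horizon of five steps already explores less than a horizon of four.

The uncertainty of a learned model is *input-dependent*: it varies with the state and control at which the model is queried. The propagation in [1] deals with this through two approximations. It first *decouples* the error from the state, by bounding the error uniformly over the current set. It then encloses the next set in a single ellipsoid. The second approximation can be avoided by keeping Minkowski sums exact. The first is what makes the computation tractable, and it appears to be expensive, since a set that is too large produces an error bound that is too large, which enlarges the next set.

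In this paper, we show that decoupling loses very little as the horizon grows. We measure the loss by the factor by which the confidence intervals must be enlarged before exact reachability becomes as pessimistic as the tube.

- Decoupling loses a factor $O((\log T)^{p-1})$ for arbitrary time-varying linearizations (Theorem 7).
- In the worst case, every symmetric tube loses $\Omega((\log T)^{p-1})$, and every convex tube of bounded complexity loses $\Omega((\log T)^{p-2})$ (Theorem 10). In contrast, a single sequence of centered ellipsoids can lose almost $\sqrt T$ in the plane (Example 9).
- Convex optimization over feedback competes with the best affine state feedback under exact reachability, up to a polylogarithmic factor (Theorem 11).

*Outline.* We discuss related work in Sec. II, state the problem in Sec. III and collect background in Sec. IV. Sec. V proves the upper bound and Sec. VI the lower bounds. We apply the results to safe MPC in Sec. VII, discuss their scope in Sec. VIII and conclude in Sec. IX.

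## II. Related work

In safe exploration, recent methods add exploration and optimality guarantees to the safety guarantee of [1], see [2], [3]. The deviation bounds of [2] use sums of powers of a Lipschitz constant. They ensure that predictions are valid, but do not compare them with the exact reachable set.

In robust MPC and reachability analysis, decoupling appears in scalar tube dynamics [4], in zonotope propagation for interval matrices [5] and in system level synthesis [6], [7]. The last approach, which builds on disturbance feedback [8], makes the feedback a convex decision variable. The recursion and the convex program that we analyze are of this known type. Our contribution is the bound on their conservatism, for which we know of no earlier result that is polylogarithmic in the horizon. The separate loss from repeated enclosure is the classical wrapping effect [9]. For planning under quadratic descriptions of state-dependent uncertainty, see [10]. The matrix cube theorem [11] bounds conservatism through an enlargement of the uncertainty, as we do, but it concerns an uncertain matrix inequality rather than multi-step reachable sets.

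The closest mathematical work is in complexity theory. Following Brody and Verbin [12], Steinberger [13] showed that the smallest bias that a read-once branching program of width $w$ and length $T$ can detect has order $(\log T)^{2-w}$. Polylogarithmic bounds on the Fourier growth of such programs appear in [14], [15]. We take two ideas from this literature: lowering the width by a random restriction, and amplifying a bias by nested AND–OR constructions. Those arguments use a finite state set and stochastic transition matrices. Our matrices are arbitrary, and we replace the combinatorics by a volume inequality for convex bodies (Lemmas 4 and 5).

## III. Problem Statement

We consider an unknown system $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^p$ and $u_t\in\mathbb R^q$, over a horizon $T\ge2$. A plan consists of a nominal trajectory $(\bar x_t,\bar u_t)$ and a feedback $u_t=\bar u_t+F_te_t$, where $e_t=x_t-\bar x_t$. We describe one step of the closed loop as follows.

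**Assumption 1.** There are known matrices $H_t$, seminorms $\sigma_{t,j}$ on $\mathbb R^{1+p}$ and a level $\beta>0$ such that $e_0=0$ and

$$e_{t+1}=H_te_t+w_t,\qquad |w_{t,j}|\le\beta\,\sigma_{t,j}(1,e_t),\quad 1\le j\le p. \tag{1}$$

For an affine prior and a Gaussian process with an affine kernel, (1) is exactly the confidence interval of the model. It also covers errors bounded by a constant plus a multiple of $\|(e_t,F_te_t)\|$. Both one-step bounds of [1] for nonlinear systems take this form on a bounded domain, once the quadratic remainder is bounded by a linear one. The matrices $H_t$ may be unstable, singular or badly conditioned.

Let $\mathcal K_t(\beta)$ be the convex hull of all $e_t$ that (1) can reach. Any convex prediction that relies only on (1) must contain this set.

**Definition 2.** A *tube* at level $\beta$ is a sequence of compact sets $\mathcal R_t$ such that $0\in\mathcal R_0$ and $\mathcal R_{t+1}$ contains all successors under (1) of all points of $\mathcal R_t$. It is *$\alpha$-tight* if

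$$\mathcal R_t\subset\mathcal K_t(\alpha\beta)-\mathcal K_t(\alpha\beta)\quad\text{for all }t\le T.$$

Here sums and differences of sets are taken pointwise. Thus, in every direction, an $\alpha$-tight tube extends no further from the nominal trajectory than the width of the exact set at level $\alpha\beta$.

Write $[g]$ for the segment from $-g$ to $g$, and $\mathbf 1_j$ for the $j$th unit vector. The *decoupled tube* is $\mathcal Z_t=\sum_{g\in\mathcal G_t}[g]$, where the list $\mathcal G_0$ is empty and

$$d_{t,j}=\beta\sigma_{t,j}(1,0)+\beta\sum_{g\in\mathcal G_t}\sigma_{t,j}(0,g),\qquad \mathcal G_{t+1}=\big(H_t\mathcal G_t,\ d_{t,1}\mathbf 1_1,\dots,d_{t,p}\mathbf 1_p\big). \tag{2}$$

By the triangle inequality, $d_{t,j}$ bounds the error on all of $\mathcal Z_t$, so this is a tube. Our goal is to find how tight it is.

## IV. Background

In this section, we recall some convex geometry and rewrite (1) in a convenient form. Throughout, $C$ and $c$ are positive constants that depend only on $p$, unless stated otherwise.

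### A. Convex bodies

We write $\mathbb B$ for the Euclidean unit ball and $h_K(\ell)=\max_{x\in K}\ell\cdot x$ for the support function. The *core* of a convex body $K$ with $0$ in its interior is $K\cap(-K)$. A symmetric convex body $S$ is the unit ball of a norm $\|\cdot\|_S$.

We use two classical facts [16]. By John's theorem, there are coordinates in which $\mathbb B\subset S\subset\sqrt p\,\mathbb B$. By Auerbach's lemma, there is a basis $v_1,\dots,v_p\in S$ whose dual basis satisfies $|v_j^*|\le1$ on $S$. Consequently,

$$\|x\|_S\le\sum_j|v_j^*(x)|\le p\|x\|_S,\qquad S\subset\sum_j[v_j]\subset pS. \tag{3}$$

### B. Channels and paths

A *channel* $i$ consists of a vector $b_i$ and an affine function $y_i(e)=a_i+c_i\cdot e$. A *channel system* has a finite set $I_t$ of channels at each step. Starting from $0$, it applies the affine maps

$$M_{t,\xi}(e)=H_te+\sum_{i\in I_t}\xi_i\,y_i(e)\,b_i,\qquad \xi_i\in[-1,1]. \tag{4}$$

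We denote the convex hulls of its reachable sets by $K_t$. Its decoupled sets at gain $\gamma$ are $Z_0=\{0\}$ and

$$Z_{t+1}=H_tZ_t+\gamma\sum_{i\in I_t}\big(|a_i|+h_{Z_t}(c_i)\big)[b_i]. \tag{5}$$

Let $\Phi(t,s)=H_{t-1}\cdots H_s$. A *path* in $[s,u)$ is a sequence $\pi=(i_1,\dots,i_k)$ of $k=|\pi|\ge1$ channels at times $s\le t_1<\dots<t_k<u$. It defines a channel from time $s$ to time $u$,

$$y_\pi(e)=y_{i_1}(\Phi(t_1,s)e),\qquad b_\pi=\Phi(u,t_k+1)b_{i_k}\prod_{m=2}^k c_{i_m}\cdot\Phi(t_m,t_{m-1}+1)b_{i_{m-1}}.$$

Unrolling (5) gives

$$Z_u(\gamma)=\sum_{\pi\text{ in }[0,u)}\gamma^{|\pi|}\,|y_\pi(0)|\,[b_\pi]. \tag{6}$$

In particular, $Z_u(\lambda\gamma)\subset\lambda Z_u(\gamma)$ for $0\le\lambda\le1$.

## V. Robust multi-step ahead predictions

We compare $Z_t$ with $K_t$ in three stages. We first show that decoupling can lose much in a step only if some volume grows. Hence, a large accumulated loss forces the nominal dynamics to nearly collapse one direction. We then remove that direction, at the cost of one logarithm.

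### A. One-step ahead predictions

For symmetric convex bodies $S,S'$, define the *load* of a set of channels as

$$\mu(S,S')=\sum_i\big(|a_i|+h_S(c_i)\big)\|b_i\|_{S'}.$$

**Lemma 3.** Let $X$ be a set with $0\in X$ and $S\subset X-X$. If $\sum_i|y_i(e)|[b_i]\subset2S'$ for all $e\in X$, then $\mu(S,S')\le\bar\mu:=2p(2p+1)$.

*Proof.* For $e\in X$, the first inequality of (3), applied to $S'$, gives $\sum_i|y_i(e)|\,\|b_i\|_{S'}\le2p$. Write an Auerbach basis of $S$ as $v_j=x_j-x_j'$ with $x_j,x_j'\in X$. Then

$$|a_i|+h_S(c_i)\le|y_i(0)|+\sum_j\big(|y_i(x_j)|+|y_i(x_j')|\big).$$

Summing the first bound over these $2p+1$ points proves the claim. ∎

We call a sequence of convex bodies $K_t$ with $0$ in their interiors *invariant* if $M_{t,\xi}(K_t)\subset K_{t+1}$ for all $\xi$. Let $S_t$ be their cores and $\mu_t=\mu(S_t,S_{t+1})$. Taking $\xi=0$ shows $H_tS_t\subset S_{t+1}$. For $e\in S_t$, the symmetric set $\sum_i|y_i(e)|[b_i]$ lies in $K_{t+1}-H_te\subset2K_{t+1}$, and hence in $2S_{t+1}$. Therefore $\mu_t\le\bar\mu$.

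Moreover, $Z_t\subset\kappa S_t$ implies $Z_{t+1}\subset(\kappa+\gamma(1+\kappa)\mu_t)S_{t+1}$. By induction,

$$Z_u\subset\exp\Big(\gamma\sum_{t<u}\mu_t\Big)S_u. \tag{7}$$

With $\mu_t\le\bar\mu$ alone, this gives a loss of order $T$. The next lemma charges the load to volume instead.

**Lemma 4.** Consider an invariant step from $K$ to $K'$ with $H=I$, whose cores satisfy $\mathbb B\subset S\subset S'\subset\rho\mathbb B$ for $\rho=2\sqrt p$. Put

$$R=4\rho+1,\qquad\Delta=\operatorname{vol}\big((K'\setminus K)\cap R\mathbb B\big),\qquad\tau=\sum_i|c_i\cdot b_i|.$$

Then $\mu(S,S')\le C(\Delta+\min\{1,\tau\})$. If $K$ and $K'$ are symmetric, then also $\tau\le C\Delta$.

*Proof.* Drop the zero channels and rescale the others so that $\|b_i\|=1$. Let $m_i=|a_i|+\|c_i\|$ and $m=\sum_im_i$. Then $m/\rho\le\mu(S,S')\le\rho m$, so $m\le C$. We construct state-dependent gains $\xi_i(e)$ that push a definite volume out of $K$.

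Fix $i$. The points $\pm2\rho b_i$ are not both in $K$, so after a change of sign we may assume $2\rho b_i\notin K$. For $x\perp b_i$ with $\|x\|\le\frac12$, let $s(x)$ be the largest $s$ with $x+sb_i\in K$. We have $s(x)\ge\frac12$ because $\mathbb B\subset K$. We also have $s(x)\le4\rho$, since otherwise the midpoint $2\rho b_i$ of $x+4\rho b_i$ and $-x$ would lie in $K$.

Let $\chi:\mathbb R\to[0,1]$ be 2-Lipschitz, equal to $1$ on $[\frac12,4\rho]$ and zero outside $[0,4\rho+\frac12]$. For $x\perp b_i$, define

$$\xi_i(x+sb_i)=\chi(s)\,(1-2\|x\|)_+\,y_i(x)/m_i\in[-1,1].$$

Integrating along lines parallel to $b_i$ gives

$$\int_K\partial_{b_i}(\xi_iy_i)=\int_{b_i^\perp}(1-2\|x\|)_+\frac{y_i(x)}{m_i}\big(y_i(x)+s(x)\,c_i\cdot b_i\big)\,dx\ \ge\ c\,m_i-C|c_i\cdot b_i|.$$

For the inequality, note that all norms of affine functions on $b_i^\perp$ are equivalent. Hence, the weighted integral of $y_i^2$ is at least $c(m_i-|c_i\cdot b_i|)^2$.

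The vector field $v=\sum_i\xi_iy_ib_i$ is $Cm$-Lipschitz and vanishes outside $R\mathbb B$. For a small constant $\lambda$, the map $\mathrm{id}+\lambda v$ is thus injective and sends $R\mathbb B$ into itself. By invariance, it sends $K$ into $K'$. The area formula yields

$$\Delta\ge\int_{K\cap R\mathbb B}\big(\det(I+\lambda Dv)-1\big)\ge\lambda(cm-C\tau)-C\lambda^2m^2.$$

Since $m\le C$, a sufficiently small constant $\lambda$ gives $m\le C(\Delta+\tau)$. Together with $m\le C$, this proves the first claim.

If the bodies are symmetric, then $\mathbb B\subset K\subset K'\subset R\mathbb B$. Use the constant gains $\xi_i=\lambda\operatorname{sign}(c_i\cdot b_i)$ with $\lambda\in(0,1]$. The resulting affine map sends $K$ into $K'$ and has determinant at least $1+\lambda\tau-C\lambda^2m^2$. Hence

$$\tau\le C\Delta/\lambda+C\lambda m\le C\Delta/\lambda+C\lambda(\Delta+\tau),$$

and a small constant $\lambda$ proves the second claim. ∎

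### B. Accumulating the load

We now sum the one-step bound over time.

**Lemma 5.** Let $K_s,\dots,K_u$ be invariant and let $H_s,\dots,H_{u-1}$ be invertible. Put

$$V=\log\frac{\operatorname{vol}S_u}{\operatorname{vol}(\Phi(u,s)S_s)},\qquad\bar\tau=\sum_{t=s}^{u-1}\min\Big\{1,\sum_{i\in I_t}|c_i\cdot H_t^{-1}b_i|\Big\}.$$

Then $\sum_{t=s}^{u-1}\mu_t\le C(1+V+\bar\tau)$. If all $K_t$ are symmetric, then $\bar\tau\le C(1+V)$.

*Proof.* None of these quantities depends on the coordinates used at each time. We may therefore take $H_t=I$, so that $K_t$ and $S_t$ increase. From left to right, divide the times into maximal runs $s'\le t\le u'$ with $S_{u'}\subset2S_{s'}$.

The first core of the next run contains a point $x$ with $\|x\|_{S_{s'}}>2$. It thus contains the disjoint sets $S_{s'}$ and $\frac34x+\frac14S_{s'}$, so its volume is at least $(1+4^{-p})\operatorname{vol}S_{s'}$. Hence, there are at most $C(1+V)$ runs.

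A step between two runs contributes at most $\bar\mu$ to the load and at most $1$ to $\bar\tau$. Within a run, Lemma 4 applies in John coordinates for $S_{s'}$, and the volumes $\Delta$ sum to at most $\operatorname{vol}(R\mathbb B)$. Summing over the runs proves both claims. ∎

Importantly, $\bar\tau$ depends neither on the offsets $a_i$ nor on the bodies. We can bound it with one symmetric sequence and use the bound for any other sequence.

### C. Removing one dimension

Fix $T\ge2$. We say that $\mathrm P(p,\theta,\gamma)$ holds if every channel system with at most $T$ steps and state spaces of dimension at most $p$ satisfies

$$Z_t(\gamma)\subset K_t+\theta(K_t-K_t)\quad\text{for all }t.$$

**Lemma 6.** Let $\theta,\gamma'\in(0,1]$. Suppose that $p\ge2$ and $\mathrm P(p-1,\theta/2,\gamma')$ holds, or that $p=1$ and $\gamma'=1$. Then $\mathrm P(p,\theta,\gamma)$ holds with

$$\gamma=\frac{\gamma'}{C\log(T/(\theta\gamma'))}.$$

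*Proof.* By truncating, padding and embedding, it suffices to treat time $T$ in $\mathbb R^p$. Starting from a small ball and adding a small ball at every step gives invariant bodies that converge to the exact hulls as the radius tends to zero. We may therefore let $K_t$ be any invariant sequence. Put $D_t=K_t-K_t$ and fix a direction $\ell$. We must show that $h_{Z_T(\gamma)}(\ell)\le h_{K_T+\theta D_T}(\ell)$.

At time $t$, we use the norm with unit ball $D_t$. The linear part of every $M_{t,\xi}$ is a contraction for these norms. Equivalently, $(D_t)$ is invariant for the system with all $a_i=0$. Set

$$\eta=\frac{\theta}{40pT},\qquad\varepsilon=\frac{\gamma'\eta}{4(1+\bar\mu)^2}.$$

*Step 1: windows.* Let $\omega_t=\log(\operatorname{vol}D_{t+1}/\operatorname{vol}(H_tD_t))\in[0,\infty]$. Divide the steps into consecutive windows, closing a window as soon as its sum of $\omega_t$ reaches $p\log(1/\varepsilon)$.

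Let $\Phi_W$ be the nominal transition matrix of a window $W$ other than the last. Comparing volumes shows that there is a unit vector $x$ with $\|\Phi_Wx\|\le\varepsilon$. Choose a functional $x^*$ of norm one with $x^*(x)=1$, and put $E_W=(\Phi_Wx)x^*$ and $P_W=\Phi_W-E_W$. Then $\|E_W\|\le\varepsilon$ and $\operatorname{rank}P_W\le p-1$.

*Step 2: blocks.* We claim that there is $\gamma_1=c/\log(1/\varepsilon)$ with the following property. If $[s,u)$ consists of $n$ consecutive windows and $e\in K_s$, then

$$\Phi(u,s)e+3^{-n}\sum_{\pi\text{ in }[s,u)}\gamma_1^{|\pi|}\,|y_\pi(e)|\,[b_\pi]\subset K_u+\varepsilon D_u. \tag{8}$$

Let $\bar e_t=\Phi(t,s)e\in K_t$. The deviations from this trajectory form a channel system with functions $y_i(\bar e_t+\cdot)$. The bodies $K_t+\varepsilon D_t-\bar e_t$ are invariant for it, and their cores lie between $\varepsilon D_t$ and $2D_t$.

Consider one window without its final step. There, all $H_t$ are invertible and $\sum\omega_t<p\log(1/\varepsilon)$. Lemma 5 for the symmetric bodies $D_t$ gives $\bar\tau\le C\log(1/\varepsilon)$. For the shifted bodies, $V\le\sum\omega_t+p\log(2/\varepsilon)$. By Lemma 5 again, their load is at most $C\log(1/\varepsilon)$, and the final step adds at most $\bar\mu$.

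Choose $\gamma_1$ so that the load of each window is at most $1/\gamma_1$. Then (6) and (7), applied to the shifted system, give (8).

*Step 3: the reduced system.* Discard each window other than the last independently with probability $\frac12$. The discarded windows $W_0,\dots,W_{J-1}$ separate blocks $[s_j,u_j)$ for $0\le j\le J$. Block $j$ consists of $n_j\ge0$ windows and, for $j<J$, is followed by $W_j$.

Put $\Phi_j=\Phi(u_j,s_j)$. Let $P_j=P_{W_j}$ for $j<J$, and $P_J=\ell^{\mathrm T}$. By (3), choose symmetric parallelepipeds $Q_j$ with $D_{u_j}\subset Q_j\subset pD_{u_j}$. The *reduced system* has the steps

$$e\mapsto P_j\Big(\Phi_je+3^{-n_j}\sum_{\pi\text{ in }[s_j,u_j)}\xi_\pi\gamma_1^{|\pi|}y_\pi(e)b_\pi+\eta v\Big),\qquad|\xi_\pi|\le1,\quad v\in Q_j.$$

This is a channel system with at most $T$ steps. Each step has one channel per path and $p$ constant channels for $v$. The state spaces are $\{0\}$ and the ranges of the $P_j$. They have dimension at most $p-1$, except that the last one may have dimension one when $p=1$. For the last space, we write $K_{s_{J+1}}=\ell^{\mathrm T}K_T$ and $D_{s_{J+1}}=\ell^{\mathrm T}D_T$.

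By (8) and $\|E_W\|\le\varepsilon$, each reduced map sends $K_{s_j}$ into $K_{s_{j+1}}+\zeta D_{s_{j+1}}$, where $\zeta=3\varepsilon+p\eta\le\theta/(10T)$. Since the map is affine, it sends $K_{s_j}+\kappa D_{s_j}$ into $K_{s_{j+1}}+\kappa'D_{s_{j+1}}$, where $1+2\kappa'=(1+2\zeta)(1+2\kappa)$. As $(1+2\zeta)^T\le1+\theta/4$, the exact hulls of the reduced system lie in $K_{s_j}+\frac\theta8D_{s_j}$.

Let $Z_j'$ be its decoupled sets at gain $\gamma'$. For $p\ge2$, the hypothesis gives

$$Z_j'\subset K_{s_j}+\theta D_{s_j}\subset2D_{s_j},\qquad0\le j\le J+1. \tag{9}$$

For $p=1$, all state spaces before the last are $\{0\}$, so the $Z_j'$ equal the exact hulls and (9) holds as well.

*Step 4: restoring the terms $E_W$.* Let $c_\pi$ be the linear part of $y_\pi$, and define

$$\Psi_j(Z)=\Phi_jZ+\gamma'3^{-n_j}\sum_{\pi\text{ in }[s_j,u_j)}\gamma_1^{|\pi|}\big(|y_\pi(0)|+h_Z(c_\pi)\big)[b_\pi].$$

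Then $Z'_{j+1}=P_j(\Psi_j(Z_j')+\gamma'\eta Q_j)$. By (8) and Lemma 3 with $X=K_{s_j}$,

$$\Psi_j(\{0\})\subset\bar\mu D_{u_j},\qquad\Psi_j(Z+rD_{s_j})\subset\Psi_j(Z)+r(1+\bar\mu)D_{u_j}.$$

Define $Y_0=\{0\}$ and $Y_{j+1}=\Phi_{W_j}\Psi_j(Y_j)$. We show by induction that $Y_j\subset Z_j'+rD_{s_j}$ for $r=\gamma'\eta/(1+\bar\mu)$.

If this holds for $j$, the last display gives $P_j\Psi_j(Y_j)\subset Z'_{j+1}$. By (9), we also have $Y_j\subset3D_{s_j}$, so $\Psi_j(Y_j)\subset4(1+\bar\mu)D_{u_j}$. Our choice of $\varepsilon$ then gives $E_{W_j}\Psi_j(Y_j)\subset rD_{s_{j+1}}$, which completes the induction. For $j=J$, the inclusion $P_J\Psi_J(Y_J)\subset Z'_{J+1}$ and (9) yield

$$h_{\Psi_J(Y_J)}(\ell)\le h_{K_T+\theta D_T}(\ell). \tag{10}$$

*Step 5: averaging.* Unrolled as in (6), the left side of (10) is a sum over the paths in $[0,T)$ that have no channel in a discarded window. Such a path contributes

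$$\gamma_1^{|\pi|}\,|y_\pi(0)|\,|\ell\cdot b_\pi|\prod_{j:\ \pi\text{ meets block }j}\gamma'3^{-n_j}.$$

Fix any path with $k$ channels. It meets at most $k$ windows, which have at most $2k$ further neighbors. With probability at least $8^{-k}$, the former are all kept and the latter, apart from the last window, are all discarded. On this event, the path meets at most $k$ blocks, which together contain at most $k+1\le2k$ windows.

Its expected contribution is therefore at least $(\gamma_1\gamma'/72)^k|y_\pi(0)||\ell\cdot b_\pi|$. Taking expectations in (10) and using (6) proves the lemma with $\gamma=\gamma_1\gamma'/72$. ∎

### D. Tightness of the decoupled tube

We are now ready to prove the main upper bound.

**Theorem 7.** For every $p$ there is a constant $C_p$ such that the following holds for all $T\ge2$ and all systems (1). Write $\mathcal K_t=\mathcal K_t(\alpha\beta)$.

(a) If $\alpha\ge C_p(\log T)^{p-1}$, then the decoupled tube is $\alpha$-tight.

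(b) If $\theta\in(0,1]$ and $\alpha\ge C_p(\log(T/\theta))^p$, then $\mathcal Z_t\subset\mathcal K_t+\theta(\mathcal K_t-\mathcal K_t)$ for all $t\le T$.

*Proof.* We first pass to channels. Apply (3) to $\sigma_{t,j}$ modulo its kernel. This gives at most $p+1$ linear forms $L_m$ with $\sigma_{t,j}\le\sum_m|L_m|\le(p+1)\sigma_{t,j}$. For each form, introduce the channel $b=\mathbf 1_j$, $y(e)=\alpha\beta L_m(1,e)/(p+1)$.

The resulting system has $K_t\subset\mathcal K_t$. Since $\sum_{g\in\mathcal G_t}|c_i\cdot g|=h_{\mathcal Z_t}(c_i)$, induction on $t$ also gives $\mathcal Z_t\subset Z_t((p+1)/\alpha)$. It thus suffices to treat channel systems.

For (b), apply Lemma 6 in dimensions $1,\dots,p$, with tolerances $2^{1-p}\theta,\dots,\theta/2,\theta$. Inductively, $\log(1/\gamma')\le C\log(T/\theta)$. Each application therefore divides the gain by at most $C\log(T/\theta)$.

For (a), we save one logarithm in dimension one. Let $K_t=[-l,r]$ have length $w_t$. The successors of its endpoints show that

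$$w_{t+1}\ge|H_t|w_t+\sum_i\big(|y_i(-l)|+|y_i(r)|\big)\ge|H_t|w_t+\tfrac12\sum_i\big(|a_i|+|c_i|w_t\big).$$

The second inequality holds because each summand on its left is at least $|a_i|$ and at least $|c_i|w_t$. Comparing with (5) gives $Z_t(\frac12)\subset K_t-K_t$, and hence $\mathrm P(1,\theta,\theta/2)$ for all $\theta\in(0,1]$.

Starting from $\theta=2^{1-p}$, we apply Lemma 6 another $p-1$ times and obtain $\mathrm P(p,1,\gamma)$ with $\gamma=c(\log T)^{1-p}$. Thus $Z_t(\gamma)\subset2(K_t-K_t)$, and halving $\gamma$ proves (a). ∎

Part (b) matters near a constraint, where the exact set may extend much less toward the constraint than away from it.

**Remark 8.** The state distribution of a width-$w$ read-once branching program follows a channel system with $p=w-1$ and one channel per state. Each Fourier coefficient is a sum over paths. The proof of (a) therefore bounds the sum of absolute Fourier coefficients of degree $k$ by $(C_w(\log T)^{w-2})^k$, a bound of the type proved in [15]. Theorem 7 shows that this behavior does not depend on the matrices being stochastic.

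## VI. Limits of tube-based predictions

In this section, we ask whether other set representations do better. We begin with the ellipsoidal enclosure.

**Example 9.** Let $p=2$ and $\beta=1$. In the first step, $w_{0,1}=0$ and $|w_{0,2}|\le1$. Afterwards, $H_t=\operatorname{diag}(0,1)$, $|w_{t,1}|\le1$ and $w_{t,2}=0$. Here (2) is exact.

Consider an $\alpha$-tight tube of centered ellipsoids, all of which must lie in $[-2\alpha,2\alpha]^2$. Let $r_t$ be the half-height at time $t\ge1$, and let $Q$ be the next shape matrix. The next ellipsoid contains $(1,\pm r_t)$, which implies $(Q_{11}-1)(Q_{22}-r_t^2)\ge r_t^2$. Hence $r_{t+1}^2\ge(1+\frac1{4\alpha^2})r_t^2$. Since $r_1\ge1$ and $r_T\le2\alpha$, we obtain $\alpha\ge c\sqrt{T/\log T}$.

For general tubes, we adapt the amplification used in [12], [13]. We regard coordinates as containers. A *coin* is a sequence of steps that moves a fraction $\varphi$ of a source container to a target container, where $\varphi\in[0,1]$ for all gains in $[-1,1]$. It may use spare containers that are empty before and after it runs.

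A coin of level one is a single channel with $\varphi=(1+\xi)/2$. Fix an integer $k\ge1$ and let $\vartheta=2^k(1-2^{-2^{-k}})\in[\frac12,1]$. A coin of level $j+1$ uses one new spare and repeats the following round $2^k$ times:

1. Run $k$ coins of level $j$ from the source to the new spare.
2. In one step without uncertainty, move the fraction $\vartheta$ of the source to the target, and return the contents of the new spare to the source.

A coin of level $j$ uses $j-1$ spares and at most $4^{k(j-1)}$ steps. If all its gains equal $\xi$, its fraction results from applying

$$\psi(\varphi)=1-\big(1-\vartheta(1-\varphi)^k\big)^{2^k}$$

to $(1+\xi)/2$ a total of $j-1$ times. Direct computation gives $\psi(\frac12)=\frac12$ and $|\psi'(\frac12)|\ge k/2$.

Every step has at most one channel. After subtracting the trajectory with $\xi=0$ and choosing coordinates at each time so that $b=\mathbf 1_1$, a system built from coins has the form (1). At level $\beta$, its gains range over $[-\beta,\beta]$.

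**Theorem 10.** The following statements hold for all sufficiently large $T$.

(a) Let $\alpha=c_p(\log T)^{p-1}$, for a suitable $c_p>0$. There is a system (1) for which no tube with $\mathcal R_t=-\mathcal R_t$ is $\alpha$-tight.

(b) Let $p\ge3$, $N\ge2$ and $\alpha=c_{p,N}(\log T)^{p-2}$, for a suitable $c_{p,N}>0$. There is a system (1) that has no $\alpha$-tight tube whose sets are convex and meet every ellipse, viewed as a curve, in at most $N$ connected components.

Part (b) covers arbitrarily centered ellipsoids, polytopes with a bounded number of facets, zonotopes of bounded order and convex polynomial sublevel sets of bounded degree. In both parts, the tube may be chosen with unlimited computation and knowledge of all future steps.

*Proof.* We set $\beta=1/\alpha$, so that the benchmark has gains in $[-1,1]$. We pad all systems to length $T$ with identity steps.

(a) Run a coin of level $p$ with unit mass in its source, and with $k\ge c\log T$ chosen so that it has at most $T$ steps. Its $p+1$ containers sum to one, so the deviation has dimension $p$. Let $\ell$ read the target. The exact set at level one has width at most one in this direction.

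Let $\mathcal R_t$ be a symmetric tube and $e\in\mathcal R_t$. The set $\mathcal R_{t+1}$ contains the successors of $e$ and the negatives of the successors of $-e$. Since $\max\{|y_t(e)|,|y_t(-e)|\}\ge|a_t|$ for the channel at step $t$,

$$\mathcal R_{t+1}\supset H_t\mathcal R_t+\beta|a_t|[b_t].$$

Therefore $h_{\mathcal R_T}(\ell)\ge\beta\sum_t|a_t|\,|\ell\cdot\Phi(T,t+1)b_t|$. Without absolute values, this sum is the derivative of the final fraction with respect to a common gain $\xi$ at zero. That derivative has modulus at least $\frac12(k/2)^{p-1}$. Hence $h_{\mathcal R_T}(\ell)>1$ if $c_p$ is small enough.

(b) Here, constants may also depend on $N$. We first show that coins saturate. As $k\to\infty$, the function $x\mapsto\psi(\frac12+x/k)$ converges to $1-2^{-\exp(-2x)}$, locally uniformly and together with its derivative. The limit decreases from one to zero and has slope $-\log2$ at zero.

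For large $k$, the image under $\psi$ of an interval of radius $r$ about $\frac12$ thus contains such an interval of radius $\frac14\min\{kr,c\}$. Moreover, for each fixed $\zeta>0$, the image of an interval of radius $C_\zeta/k$ contains $[\zeta,1-\zeta]$. Consequently, a coin of level $p-1$ attains every fraction in $[\zeta,1-\zeta]$ once $\beta\ge C_\zeta k^{2-p}$, after enlarging $C_\zeta$.

Let $P$ be the regular polygon with vertices $v_1,\dots,v_{2N}$ on the unit circle. Let $\ell_i$ be the linear form that equals one on the edge from $v_{i-1}$ to $v_i$. The projection $\Pi_i=v_i\ell_i^{\mathrm T}$ is a contraction for $\|\cdot\|_P$.

*Stage $i$* acts on $x\in\mathbb R^2$ by running a coin of level $p-1$ whose source is the component $x-\Pi_ix$. The target is never read, so we omit it. With the $p-2$ spares, the stage uses $p$ coordinates, and it maps $x$ to $(1-\varphi)x+\varphi\Pi_ix$. A *pass* runs the stages $1,\dots,2N$ twice. Starting from $v_1$, every trajectory at level one lies in $P$ after each pass.

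Now add the nominal trajectory back to a tube at level $\beta$. Let $G$ and $G'$ be its sections with the plane of empty spares before and after a pass. Choose $x\in G$ with maximal norm $r=\|x\|_P$, and $i$ with $\ell_i\cdot x=r$.

Taking $\varphi=1$ in consecutive stages from $i$ on, and $\varphi=0$ elsewhere, sends $x$ to any prescribed vertex of $rP$. Replacing these fractions by $1-\zeta$ and $\zeta$ changes each of the $4N$ contractions by at most $2\zeta$ in norm. Hence $G'$ contains a point within $8N\zeta r$ of every vertex of $rP$. By convexity, $G'\supset(1-8N\zeta)rP$.

The circle through the $2N$ vertices of this smaller polygon meets $G'$ in at most $N$ components. Some whole arc between consecutive vertices therefore lies in $G'$. Its midpoint has $P$-norm $(1-8N\zeta)r/\cos(\pi/(2N))$.

Fix $\zeta$ so that the factor multiplying $r$ exceeds one. After a constant number of passes, the section is no longer contained in $3P$, which contradicts $\alpha$-tightness. The construction has at most $C4^{k(p-2)}$ steps, so we may take $k\ge c\log T$. The condition on $\beta$ then holds for small $c_{p,N}$. ∎

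## VII. Safe Model Predictive Control

So far, the plan was given. In [1], the feedback gains are fixed in advance because optimizing them is difficult. With the decoupled tube, we can optimize over feedback by convex programming, as in [6], [7], and Theorem 7 bounds what is lost.

Let $z=(x,u)$. Let the constraint sets $\mathcal X$ and $\mathcal U$ and the safe set $\mathcal X_{\mathrm{safe}}$ be bounded polytopes. Assume that a backup controller satisfies all state and control constraints forever when started in $\mathcal X_{\mathrm{safe}}$. Assume also that, with probability at least $1-\delta$, all models used during operation satisfy

$$|f_j(z)-(Az+a)_j|\le\beta\sigma_j(1,z)\quad\text{for all }z\in\mathcal X\times\mathcal U\text{ and all }j, \tag{11}$$

where the $\sigma_j$ are seminorms. The data $A,a,\sigma_j$ may also vary along the horizon. We omit this index.

Put $\mathcal C_t=\mathcal X\times\mathcal U$ for $t<T$, and $\mathcal C_T=\mathcal X_{\mathrm{safe}}$. The decision variables are nominal points $\bar z_t$, bounds $d_{t,j}$, and generators $g_t^{s,j}\in\mathbb R^{p+q}$ for $s<t$, with state parts $(g_t^{s,j})_x$. At time $T$, only the state parts are present. With $\bar x_0$ equal to the current state, we require

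$$
\begin{aligned}
&\bar x_{t+1}=A\bar z_t+a,\qquad(g_{s+1}^{s,j})_x=d_{s,j}\mathbf 1_j,\qquad(g_{t+1}^{s,j})_x=Ag_t^{s,j},\\
&d_{t,j}\ge\beta\sigma_j(1,\bar z_t)+\beta\sum_{s<t,\,m}\sigma_j(0,g_t^{s,m}),\\
&\bar z_t+\sum_{s<t,\,m}[g_t^{s,m}]\subset\mathcal C_t.
\end{aligned}
\tag{12}
$$

For a half-space $h\cdot z\le h_0$, the last line reads $h\cdot\bar z_t+\sum|h\cdot g_t^{s,m}|\le h_0$. Thus (12) is convex, with $O(pT^2)$ vector variables.

We use the fallback rule of [1]. At each time, we try to solve (12), with any objective. If no feasible point is found, we continue the last feasible plan and then switch to the backup controller.

**Theorem 11.**

(a) If the system starts in $\mathcal X_{\mathrm{safe}}$, this controller satisfies all constraints at all times with probability at least $1-\delta$.

(b) Let $\theta\in(0,1]$, $\alpha=C_p(\log(T/\theta))^p$ and $\mathcal C_t^\theta=\{z: z+\theta(\mathcal C_t-\mathcal C_t)\subset\mathcal C_t\}$. Suppose that some time-varying affine state feedback keeps every trajectory of

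$$x_{t+1}=Az_t+a+w_t,\qquad|w_{t,j}|\le\alpha\beta\,\sigma_j(1,z_t),$$

from the current state inside the sets $\mathcal C_t^\theta$. Then (12) is feasible.

*Proof.* (a) Work on the event (11), and consider a feasible plan. Suppose that $z_t=\bar z_t+\sum_{s<t,m}\nu_{s,m}g_t^{s,m}$ with $|\nu_{s,m}|\le1$. Then $z_t\in\mathcal C_t$, and the triangle inequality gives $|w_{t,j}|\le d_{t,j}$.

After observing $x_{t+1}$, the controller sets $\nu_{t,j}=w_{t,j}/d_{t,j}$, with $0/0=0$, and applies the control part of the corresponding sum. The first line of (12) extends the representation to time $t+1$. Every feasible plan thus respects the constraints and ends in $\mathcal X_{\mathrm{safe}}$. The system always follows such a plan or the backup controller, which proves (a).

(b) Let $\bar z_t$ be the disturbance-free trajectory of the given feedback, let $F_t$ be its gains, and put $\Gamma_te=(e,F_te)$, with $\Gamma_T=I$. The deviations satisfy (1) at level $\alpha\beta$, with $H_t=A\Gamma_t$ and $\sigma_{t,j}(\lambda,e)=\sigma_j(\lambda,\lambda\bar z_t+\Gamma_te)$.

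Compute (2) at level $\beta$ and use the generators $\Gamma_tg$ for $g\in\mathcal G_t$. They satisfy the first two lines of (12). By hypothesis and convexity, $\bar z_t+\Gamma_t\mathcal K_t(\alpha\beta)\subset\mathcal C_t^\theta$. Theorem 7(b) now gives

$$\bar z_t+\Gamma_t\mathcal Z_t\subset\mathcal C_t^\theta+\theta(\mathcal C_t-\mathcal C_t)\subset\mathcal C_t.\qquad∎$$

For example, the relative tightening $\theta=T^{-10}$ still gives $\alpha=O((\log T)^p)$. The constant does not depend on the number of controls, the number of constraints or the system matrices.

## VIII. Practical Considerations

### A. Choice of the set representation

Example 9 and Theorem 7 separate the two approximations of [1]. Enclosing each set in one centered ellipsoid can cost a power of $T$, whereas decoupling costs a power of $\log T$. The recursion (2) avoids the former with $O(p^2T^2)$ seminorm evaluations. The remaining worst-case factor is $\Theta(\log T)$ for two states, as in the pendulum of [1], and $\Theta(\log^3T)$ for four states, as in the cart-pole.

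### B. Scope of the guarantees

We have not optimized $C_p$, and the value from our proof is large. The theorems determine the growth with the horizon rather than a useful numerical factor for short horizons.

Our benchmark is the one-step description (1). The results therefore account for the whole loss due to propagation, but not for slack in the one-step bound or for correlations between model errors at different inputs. Theorem 11 compares with affine state feedback and makes no claim about the best nonlinear controller.

## IX. Conclusion

We determined the worst-case cost of decoupling input-dependent uncertainty from the state. In dimension $p$, it is a factor $\Theta((\log T)^{p-1})$ in the size of the confidence intervals. This is optimal among symmetric tubes, and within one logarithm of optimal among convex tubes of bounded complexity. As a result, a safe learning-based MPC scheme can optimize its feedback by convex programming and stay within a polylogarithmic factor of exact reachability under the best affine state feedback.
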